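\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}{Definition}[section]
\newtheorem{assm}{Assumption}[section]

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Skew}{Skew}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hp}{\mathcal{H}^{n,p}_+}
\newcommand{\Tot}{\mathbb{C}^{n\times p}_*}
\newcommand{\Quo}{\mathbb{C}^{n\times p}_*/\mathcal{O}_p}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\title{Riemannian Hessian estimates using geodesics for Hermitian PSD fixed-rank constraints: a short proof}
\author{Claude}
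\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a smooth cost function on the Hermitian positive semi-definite matrices of fixed rank $p$, Zheng, Huang, Vandereycken and Zhang bounded the Rayleigh quotient of the Riemannian Hessian under the embedded metric and three quotient metrics $g^1,g^2,g^3$. Their proof begins by deriving the four Hessian operators. We prove the full theorem without computing a Riemannian gradient, connection or Hessian operator. The only geometric quantity needed is the acceleration of a geodesic, which takes a few lines to find for each metric. The argument also gives better constants. In particular, the factor $4(\sqrt p+1)$ for $g^2$ becomes $6$, and one further computation lowers it to the optimal value $4$.
\end{abstract}

\noindent\textbf{Keywords:} Riemannian optimization $\cdot$ Hermitian fixed-rank positive semidefinite matrices $\cdot$ Riemannian Hessian $\cdot$ geodesics $\cdot$ Bures--Wasserstein metric

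\section{Introduction}

\subsection{The Hermitian PSD fixed-rank constraint}
Let $f:\C^{n\times n}\to\mathbb R$ be smooth, and let $\Hp$ be the set of Hermitian positive semi-definite (PSD) $n$-by-$n$ matrices of rank $p$. The subject of this paper is the conditioning of the problem
\begin{equation}\label{eq:lowrank}
\min_{X\in\Hp} f(X),
\end{equation}
which serves as a low-storage substitute for
\begin{equation}\label{eq:psd}
\min_{X\succcurlyeq0} f(X).
\end{equation}
Matrix spaces carry the real inner product $\ip{M,N}=\Re\tr(M^*N)$, and $\nabla f$, $\nabla^2f$ are the corresponding Fr\'echet gradient and Hessian. The restriction of this inner product to the tangent spaces of $\Hp$ is the \emph{embedded metric}.

\subsection{Three quotient metrics}
Let $\Tot$ be the set of $n$-by-$p$ matrices of rank $p$. Each $X\in\Hp$ has a factorization $X=YY^*$ with $Y\in\Tot$, unique up to right multiplication of $Y$ by an element of the unitary group $\mathcal O_p$. If $\pi:\Tot\to\Quo$ is the quotient map, then \eqref{eq:lowrank} amounts to minimizing $h(\pi(Y)):=f(YY^*)$. The metrics on $\Tot$ compared in \cite{ZHVZ} have the quadratic forms
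\begin{align*}
g^1_Y(\xi,\xi)&=\norm{\xi}_F^2,\\
g^2_Y(\xi,\xi)&=\norm{\xi Y^*}_F^2,\\
g^3_Y(\xi,\xi)&=\norm{\xi Y^*+Y\xi^*}_F^2+\norm{Y\Skew(Y^\dagger\xi)Y^*}_F^2,
\end{align*}
where $Y^\dagger=(Y^*Y)^{-1}Y^*$ and $\Skew(S)=(S-S^*)/2$. The first is the Bures--Wasserstein metric, which underlies the Burer--Monteiro method \cite{BM}. The second was used for phase retrieval in \cite{HGZ}. The third reproduces the embedded geometry.

\subsection{Main result: one identity for all four geometries}
The main theorem of Zheng, Huang, Vandereycken and Zhang \cite[Theorem~7.1]{ZHVZ} bounds the Rayleigh quotients of the four Riemannian Hessians at every point near a minimizer of \eqref{eq:psd}. We reprove it, with smaller constants, as Theorem~\ref{thm:RQ}. For any of the metrics, follow a geodesic and let $X(t)\in\Hp$ be the corresponding matrix. The quadratic form of the Hessian is then
\begin{equation}\label{eq:chain}
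\frac{d^2}{dt^2}f(X(t))=\ip{\nabla^2f(X)[\dot X],\dot X}+\ip{\nabla f(X),\ddot X}.
\end{equation}
So it suffices to estimate the Frobenius norm of $\dot X$ and the nuclear norm of $\ddot X$, and neither estimate involves $f$.

\subsection{Related work}
The proof in \cite{ZHVZ} has two stages. The first derives the Hessian operators, using a second-order retraction for the embedded metric and the Koszul formula for $g^2$ and $g^3$ \cite[Appendices B.1 and C]{ZHVZ}. The second splits each Rayleigh quotient into a second order term and first order terms, and estimates these one at a time \cite[Appendix D]{ZHVZ}. We keep that splitting. We know of no other proof of the whole theorem.

Several ingredients below are known. Obtaining a Hessian by differentiating along geodesics is classical; for matrix manifolds see Edelman, Arias and Smith \cite{EAS}. For real PSD matrices of fixed rank, the geodesics of $g^1$ were studied by Massart and Absil \cite{MA}, and those of the embedded metric by Vandereycken, Absil and Vandewalle \cite{VAV}. Feppon and Lermusiaux \cite{FL} showed that the largest extrinsic curvature of the manifold of rectangular fixed-rank matrices is the reciprocal of the smallest nonzero singular value.

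Luo, Li and Zhang \cite{LLZ} bounded the map $\xi\mapsto\xi Y^T+Y\xi^T$ on horizontal spaces, and used this to compare embedded and quotient Hessians at stationary points. For $g^1$, Luo and Garc\'ia Trillos \cite{LG} also treated non-stationary points. Our Lemma~\ref{lem:SOT} is a complex version of the estimates used in these two papers, and we claim no novelty for it. For $p=n$, condition numbers under various metrics are compared in \cite{HMJG,ZYS,LMJM}. Those comparisons are made at critical points, where the last term of \eqref{eq:chain} vanishes.

\subsection{Contributions}
First, we remove the derivation of the Hessian operators, which is the bulk of the proof in \cite{ZHVZ}. The key case is $g^2$. In the variable $W=\dot YY^*$ its geodesic equation is
\[
\dot WY=(W^*-W)\dot Y,
\]
and $\ddot X=\dot W+\dot W^*$ can be read off without differentiating any inverse or projector. The metric $g^3$ needs no calculation of its own, since it is isometric to the embedded metric.

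Second, all the first order terms are bounded by the single inequality $\norm{MN}_*\le\norm M_F\norm N_F$. This eliminates the dependence on $p$ from the constants.

The equivalences between conjugate gradient algorithms in \cite[Section~5]{ZHVZ} are separate results and are not discussed here.

\subsection{Organization of the paper}
Section~\ref{sec:notation} fixes notation and states the three textbook facts about geodesics that we use. The accelerations are found in Section~\ref{sec:embedded} for the embedded metric and in Section~\ref{sec:quotient} for the quotient metrics. The theorem is stated and proved in Section~\ref{sec:RQ}. Appendix~\ref{app:sharp}, which the proof does not use, gives the optimal constants.

\section{Notation}\label{sec:notation}
We write $\norm\cdot$ for the spectral norm, $\norm\cdot_F$ for the Frobenius norm, and $\norm Z_*=\max_{\norm G\le1}\ip{G,Z}$ for the nuclear norm. Since $\ip{G,MN}=\ip{M^*G,N}$, the Cauchy--Schwarz inequality gives
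\begin{equation}\label{eq:CS}
\norm{MN}_*\le\norm M_F\norm N_F.
\end{equation}
Throughout, $X=YY^*\in\Hp$ has nonzero eigenvalues $\sigma_1\ge\dots\ge\sigma_p$, and $Q=I-YY^\dagger$ is the orthogonal projector onto $\ker X$. Thus $QY=0$ and $\norm{Y^\dagger}=\sigma_p^{-1/2}$. To a direction $\xi\in\C^{n\times p}$ we attach the matrices
\[
S=Y^\dagger\xi,\qquad W=\xi Y^*,\qquad \zeta=W+W^*.
\]
From $\norm W_F^2=\tr(\xi Y^*Y\xi^*)$ we get
\begin{equation}\label{eq:W}
\sigma_p\norm\xi_F^2\le\norm W_F^2\le\sigma_1\norm\xi_F^2.
\end{equation}

The following facts can be found in \cite{GHL}.
\begin{enumerate}
\item[(G1)] If $\gamma$ is a geodesic of a metric $g$ and $\dot\gamma(0)=v$, then $g(\Hess\varphi[v],v)=(\varphi\circ\gamma)''(0)$ for every smooth function $\varphi$.
\item[(G2)] A geodesic of a submanifold of a Euclidean space has acceleration normal to the submanifold. A geodesic of a metric $g$ on an open subset of a Euclidean space solves the Euler--Lagrange equation $\frac d{dt}\nabla_{\dot y}L=\nabla_yL$, where $L=\frac12g_y(\dot y,\dot y)$.
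\item[(G3)] A Riemannian submersion maps a geodesic with horizontal initial velocity to a geodesic.
\end{enumerate}

\section{Embedded geometry of $\Hp$}\label{sec:embedded}

\subsection{Tangent space}
We recall why $\beta:Y\mapsto YY^*$ is a submersion onto a submanifold. Near a given point of $\Hp$, use an orthonormal basis in which the leading $p$-by-$p$ block $X_{11}$ is positive definite. A nearby Hermitian matrix lies in $\Hp$ exactly when $X_{22}=X_{21}X_{11}^{-1}X_{21}^*$, so $\Hp$ is locally a smooth graph. The maps
\begin{equation}\label{eq:section}
X\mapsto\bmat{X_{11}\\X_{21}}X_{11}^{-1/2}O,\qquad O\in\mathcal O_p,
\end{equation}
are smooth local right inverses of $\beta$, and one of them passes through each factor of the given point. Hence $\beta$ is a submersion, and
\[
T_X\Hp=\{\eta Y^*+Y\eta^*:\eta\in\C^{n\times p}\}.
\]

\subsection{Geodesic acceleration}
\begin{prop}\label{prop:embedded}
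The geodesic of the embedded metric with $X(0)=YY^*$ and $\dot X(0)=\zeta$ has $\ddot X(0)=2Q\xi\xi^*Q$.
\end{prop}
\begin{proof}
As $\beta$ is a submersion, we can write $X(t)=Y(t)Y(t)^*$ with $Y(0)=Y$ and $\dot Y(0)=\xi$. At $t=0$ the Hermitian matrix $\ddot X$ is normal to $\Hp$ by (G2), so $0=\ip{\ddot X,\eta Y^*+Y\eta^*}=2\ip{\ddot XY,\eta}$ for all $\eta$. Therefore $\ddot XY=0$, and
\[
\ddot X=Q\ddot XQ=Q(\ddot YY^*+2\xi\xi^*+Y\ddot Y^*)Q=2Q\xi\xi^*Q.\qedhere
\]
\end{proof}

\section{Quotient geometry of $\Quo$ under the three metrics}\label{sec:quotient}

\subsection{Horizontal spaces}
The compact group $\mathcal O_p$ acts freely on $\Tot$ and preserves each $g^i$. So $g^i$ descends to a metric on $\Quo$, also written $g^i$, for which $\pi$ is a Riemannian submersion. A tangent vector at $\pi(Y)$ is represented by its \emph{horizontal} lift $\xi$, the lift that is $g^i$-orthogonal to $Y\Omega$ for every skew-Hermitian $\Omega$. The smooth bijection $\tilde\beta:\pi(Y)\mapsto YY^*$ is a diffeomorphism, since its inverse is locally \eqref{eq:section} followed by $\pi$. Its differential sends the vector represented by $\xi$ to $\zeta$.

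The next proposition is contained in \cite[Section~4]{ZHVZ}; we include a proof.

\begin{prop}\label{prop:horizontal}
A direction $\xi$ is horizontal for $g^1$ exactly when $Y^*\xi$ is Hermitian, and for $g^2$ or $g^3$ exactly when $S$ is Hermitian. The map $\tilde\beta$ is an isometry from $g^3$ to the embedded metric.
\end{prop}
\begin{proof}
For skew-Hermitian $\Omega$,
\[
g^1_Y(\xi,Y\Omega)=\ip{Y^*\xi,\Omega},\qquad
g^2_Y(\xi,Y\Omega)=g^3_Y(\xi,Y\Omega)=\ip{(Y^*Y)S(Y^*Y),\Omega}.
\]
The matrices orthogonal to all such $\Omega$ are the Hermitian ones, which proves the first claim. If $S$ is Hermitian, then $g_Y^3(\xi,\xi)=\norm\zeta_F^2$, which proves the second.
\end{proof}

\subsection{Geodesic acceleration}
\begin{prop}\label{prop:acc}
Let $\gamma$ be the geodesic of $(\Quo,g^i)$ that leaves $\pi(Y)$ in the horizontal direction $\xi$, and let $X(t)=\tilde\beta(\gamma(t))$. Then $\dot X(0)=\zeta$ and
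\[
\ddot X(0)=\begin{cases}
2\xi\xi^*&\text{for }g^1,\\
N+N^*,\quad N=(W^*-W)\xi Y^\dagger+\xi\xi^*Q,&\text{for }g^2,\\
2Q\xi\xi^*Q&\text{for }g^3.
\end{cases}
\]
\end{prop}
\begin{proof}
For $g^3$ this is Proposition~\ref{prop:embedded}, because $\tilde\beta$ is an isometry. In the other two cases, (G3) gives $X(t)=Y(t)Y(t)^*$, where $Y(t)$ is the geodesic of $(\Tot,g^i)$ with $Y(0)=Y$ and $\dot Y(0)=\xi$. For $g^1$ this geodesic is $Y+t\xi$, so $\ddot X=2\xi\xi^*$.

For $g^2$, put $W(t)=\dot Y(t)Y(t)^*$, so that $\dot X=W+W^*$ and $L=\frac12\norm W_F^2$. Then $\nabla_{\dot Y}L=WY$ and $\nabla_YL=W^*\dot Y$, and (G2) reads $\frac d{dt}(WY)=W^*\dot Y$. At $t=0$, this equation and the product rule $\dot W=\ddot YY^*+\xi\xi^*$ give, respectively,
\[
\dot WY=(W^*-W)\xi,\qquad \dot WQ=\xi\xi^*Q.
\]
Hence $\dot W=\dot W(YY^\dagger+Q)=N$.
\end{proof}

\section{Estimates of the Rayleigh quotients}\label{sec:RQ}

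\begin{defn}
For a nonzero $\zeta\in T_X\Hp$ and a nonzero tangent vector $v$ at $\pi(Y)$, set
\[
\rho^E=\frac{\ip{\Hess f(X)[\zeta],\zeta}}{\norm\zeta_F^2},\qquad
\rho^i=\frac{g^i(\Hess h(\pi(Y))[v],v)}{g^i(v,v)},
\]
where the Hessians are those of the embedded metric and of $g^i$, respectively. Let $D^1_{\pi(Y)}$ be the supremum of $\norm{\xi Y^*+Y\xi^*}_F^2/\norm\xi_F^2$ over nonzero $g^1$-horizontal $\xi$.
\end{defn}

Let $\hat X$ be a global minimizer of \eqref{eq:psd}, of rank $r\le p$. The hypothesis on $f$ is that of \cite[Assumption~7.1]{ZHVZ}.

\begin{assm}\label{assm}
There are $\epsilon,A,B>0$ such that
\[
A\norm\zeta_F^2\le\ip{\nabla^2f(X)[\zeta],\zeta}\le B\norm\zeta_F^2
\]
whenever $X\in\Hp$, $\norm{X-\hat X}_F<\epsilon$ and $\zeta\in T_X\Hp$.
\end{assm}

\begin{thm}\label{thm:RQ}
Suppose that Assumption~\ref{assm} holds, and let $X=YY^*\in\Hp$ satisfy $\norm{X-\hat X}_F<\epsilon$. Then the following bounds hold for all nonzero tangent vectors.
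\begin{enumerate}
\item Under the embedded metric,
\[
A-\frac1{\sigma_p}\norm{\nabla f(X)}\le\rho^E\le B+\frac1{\sigma_p}\norm{\nabla f(X)}.
\]
\item Under the quotient metrics,
\begin{align*}
2A\sigma_p-2\norm{\nabla f(X)}&\le\rho^1\le B\,D^1_{\pi(Y)}+2\norm{\nabla f(X)},\\
2A-\frac6{\sigma_p}\norm{\nabla f(X)}&\le\rho^2\le4B+\frac6{\sigma_p}\norm{\nabla f(X)},\\
A-\frac1{\sigma_p}\norm{\nabla f(X)}&\le\rho^3\le B+\frac1{\sigma_p}\norm{\nabla f(X)},
\end{align*}
and $D^1_{\pi(Y)}=4\sigma_1$.
\end{enumerate}
If $r=p$ and $X\to\hat X$, with arbitrary nonzero tangent vectors, then the lower and upper limits of each Rayleigh quotient obey the corresponding bounds evaluated at $\hat X$.
\end{thm}

\begin{rem}
This contains every assertion of \cite[Theorem~7.1]{ZHVZ}. That theorem has the coefficient $2$ in place of $1$ for $\rho^E$, and $4(\sqrt p+1)\ge8$ in place of $6$ for $\rho^2$. It places $D^1_{\pi(Y)}$ in the interval $[2\sigma_1,\,2(\sigma_1^2/\sigma_p+\sigma_1)]$, which contains $4\sigma_1$. Its last part is phrased with limits. We use lower and upper limits because the quotients need not converge when the tangent vectors vary.
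\end{rem}

We now prove the theorem. Since $\tilde\beta$ is an isometry for $g^3$ and $h=f\circ\tilde\beta$, we have $\rho^E=\rho^3$ at corresponding vectors. So only the quotient metrics need to be treated. Let $\xi$ be the horizontal lift of $v$. By (G1) and \eqref{eq:chain},
\begin{equation}\label{eq:split}
\rho^i=\frac{\ip{\nabla^2f(X)[\zeta],\zeta}}{g^i_Y(\xi,\xi)}+\frac{\ip{\nabla f(X),\ddot X}}{g^i_Y(\xi,\xi)},
\end{equation}
where $\ddot X=\ddot X(0)$ is given by Proposition~\ref{prop:acc}. The first lemma handles the second order term.

\begin{lem}\label{lem:SOT}
If $\xi\neq0$ is horizontal for $g^i$, then $2\norm W_F^2\le\norm\zeta_F^2\le4\norm W_F^2$. Consequently the ratio $\norm\zeta_F^2/g^i_Y(\xi,\xi)$ lies in $[2\sigma_p,4\sigma_1]$ for $i=1$, lies in $[2,4]$ for $i=2$, and equals $1$ for $i=3$. Moreover, $D^1_{\pi(Y)}=4\sigma_1$.
\end{lem}
\begin{proof}
The bound $\norm\zeta_F\le2\norm W_F$ is the triangle inequality. For the lower bound, we have $\norm\zeta_F^2=2\norm W_F^2+2\Re\tr(W^2)$ and
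\[
\tr(W^2)=\tr\big((Y^*\xi)^2\big)=\tr\big((YSY^*)^2\big)\ge0,
\]
because $Y^*\xi$ or $YSY^*$ is Hermitian by Proposition~\ref{prop:horizontal}. The three ranges follow from \eqref{eq:W} and the definitions of the metrics. Finally, let $u$ be a unit vector with $Xu=\sigma_1u$. Then $\xi=uu^*Y$ is $g^1$-horizontal, $\norm\xi_F^2=\sigma_1$ and $\zeta=2\sigma_1uu^*$, so the ratio $4\sigma_1$ is attained.
\end{proof}

The second lemma handles the first order term.

\begin{lem}\label{lem:FOT}
We have $\norm{\ddot X}_*\le c_i\,g^i_Y(\xi,\xi)$, where $c_1=2$, $c_2=6/\sigma_p$ and $c_3=1/\sigma_p$.
\end{lem}
\begin{proof}
Apply \eqref{eq:CS} to the formulas of Proposition~\ref{prop:acc}, and then use \eqref{eq:W} and Lemma~\ref{lem:SOT}:
\begin{align*}
g^1:\quad&\norm{\ddot X}_*\le2\norm\xi_F^2,\\
g^2:\quad&\norm{\ddot X}_*\le2\norm N_*\le2\Big(2\norm W_F\frac{\norm\xi_F}{\sqrt{\sigma_p}}+\norm\xi_F^2\Big)\le\frac6{\sigma_p}\norm W_F^2,\\
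g^3:\quad&\norm{\ddot X}_*\le2\norm\xi_F^2\le\frac2{\sigma_p}\norm W_F^2\le\frac1{\sigma_p}\norm\zeta_F^2.\qedhere
\end{align*}
\end{proof}

By Assumption~\ref{assm}, the first term of \eqref{eq:split} lies between $A$ and $B$ times the ratio in Lemma~\ref{lem:SOT}. By Lemma~\ref{lem:FOT}, the second term has absolute value at most $c_i\norm{\nabla f(X)}$. This gives the stated bounds. If $r=p$, then $\sigma_1$, $\sigma_p$ and $\norm{\nabla f(X)}$ tend to their values at $\hat X$, where $\sigma_p>0$, so the bounds pass to the limit. Theorem~\ref{thm:RQ} is proved.\qed

\section{Conclusion}
The Rayleigh quotient bounds of \cite{ZHVZ} follow from the chain rule along a geodesic, one estimate for its velocity and one for its acceleration. The velocity estimate accounts for the factor $\sigma_1/\sigma_p$ that separates the Bures--Wasserstein metric from the others. The acceleration estimate controls the effect of a nonzero gradient, with constants independent of $n$ and $p$.

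\appendix
\section{Optimal constants}\label{app:sharp}

\begin{prop}
The constant $6$ in Lemma~\ref{lem:FOT} and Theorem~\ref{thm:RQ} can be replaced by $4$. After this change, if $p<n$, none of the numerical coefficients of $\norm{\nabla f(X)}$ in the upper bounds of the theorem can be lowered.
\end{prop}
\begin{proof}
Use an orthonormal basis in which $X=\operatorname{diag}(\Sigma,0)$ with $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$. By Proposition~\ref{prop:horizontal}, the directions horizontal for $g^2$ and $g^3$ are those with $W=\left[\begin{smallmatrix}H&0\\K&0\end{smallmatrix}\right]$ and $H=H^*$. With $X^\dagger=\operatorname{diag}(\Sigma^{-1},0)$ we have $\xi Y^\dagger=WX^\dagger$ and $\xi\xi^*=WX^\dagger W^*$, so
\[
N=\bmat{K^*K\Sigma^{-1}&H\Sigma^{-1}K^*\\-KH\Sigma^{-1}&K\Sigma^{-1}K^*}.
\]
Hence $N+N^*=M+M^*$, where
\[
M=\bmat{K^*K\Sigma^{-1}&0\\0&0}+\bmat{0\\K}\bmat{\Sigma^{-1}H-H\Sigma^{-1}&\ \Sigma^{-1}K^*}.
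\]
The entries of $\Sigma^{-1}H-H\Sigma^{-1}$ are $(\sigma_j^{-1}-\sigma_k^{-1})H_{jk}$, and $|\sigma_j^{-1}-\sigma_k^{-1}|\le\sigma_p^{-1}$. So the last factor has Frobenius norm at most $\norm W_F/\sigma_p$, and \eqref{eq:CS} gives
\[
\norm{\ddot X}_*\le2\norm M_*\le\frac2{\sigma_p}\big(\norm K_F^2+\norm K_F\norm W_F\big)\le\frac4{\sigma_p}\norm W_F^2.
\]

For optimality, fix $X\in\Hp$ and $\delta>0$, and let $f(Z)=\frac12\norm{Z-X+\delta I}_F^2$. The minimizer $\hat X$ is the positive part of $X-\delta I$. It has rank at most $p$, and $\norm{X-\hat X}_F\le\delta\sqrt p$. Assumption~\ref{assm} holds with $A=B=1$ for every $\epsilon$. Since $\nabla f(X)=\delta I$, equation \eqref{eq:split} becomes
\[
\rho^i=\frac{\norm\zeta_F^2+\delta\tr\ddot X}{g^i_Y(\xi,\xi)}.
\]
The direction $uu^*Y$ from the proof of Lemma~\ref{lem:SOT} gives $\rho^1=4\sigma_1+2\delta$, which is the upper bound. Next take $H=0$, and let $K$ have a single nonzero entry, placed in its last column. Then $\rho^E=\rho^3=1+\delta/\sigma_p$, again the upper bound, and $\rho^2=2+4\delta/\sigma_p$. For any $c<4$, this last value exceeds $4+c\delta/\sigma_p$ once $\sigma_p/\delta$ is small enough.
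\end{proof}

\begin{thebibliography}{99}

\bibitem{ZHVZ} S.~Zheng, W.~Huang, B.~Vandereycken, and X.~Zhang. Riemannian optimization using three different metrics for Hermitian PSD fixed-rank constraints: an extended version. arXiv:2204.07830.

\bibitem{BM} S.~Burer and R.~D.~C. Monteiro. Local minima and convergence in low-rank semidefinite programming. \emph{Mathematical Programming}, 103:427--444, 2005.

\bibitem{HGZ} W.~Huang, K.~A. Gallivan, and X.~Zhang. Solving PhaseLift by low-rank Riemannian optimization methods for complex semidefinite constraints. \emph{SIAM Journal on Scientific Computing}, 39(5):B840--B859, 2017.

\bibitem{EAS} A.~Edelman, T.~A. Arias, and S.~T. Smith. The geometry of algorithms with orthogonality constraints. \emph{SIAM Journal on Matrix Analysis and Applications}, 20(2):303--353, 1998.

\bibitem{MA} E.~Massart and P.-A. Absil. Quotient geometry with simple geodesics for the manifold of fixed-rank positive-semidefinite matrices. \emph{SIAM Journal on Matrix Analysis and Applications}, 41(1):171--198, 2020.

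\bibitem{VAV} B.~Vandereycken, P.-A. Absil, and S.~Vandewalle. Embedded geometry of the set of symmetric positive semidefinite matrices of fixed rank. In \emph{IEEE/SP 15th Workshop on Statistical Signal Processing}, pages 389--392, 2009.

\bibitem{FL} F.~Feppon and P.~F.~J. Lermusiaux. A geometric approach to dynamical model-order reduction. arXiv:1705.08521.

\bibitem{LLZ} Y.~Luo, X.~Li, and A.~R. Zhang. On geometric connections of embedded and quotient geometries in Riemannian fixed-rank matrix optimization. arXiv:2110.12121.

\bibitem{LG} Y.~Luo and N.~Garc\'ia Trillos. Nonconvex matrix factorization is geodesically convex: global landscape analysis for fixed-rank matrix optimization from a Riemannian perspective. arXiv:2209.15130.

\bibitem{HMJG} A.~Han, B.~Mishra, P.~Jawanpuria, and J.~Gao. On Riemannian optimization over positive definite matrices with the Bures--Wasserstein geometry. arXiv:2106.00286.

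\bibitem{ZYS} D.~Zhou, K.~Yano, and M.~Sugiyama. Riemannian optimization over symmetric positive definite matrices with the Alpha-Procrustes geometry. arXiv:2605.00396.

\bibitem{LMJM} Y.~Li, B.~Mishra, P.~Jawanpuria, and C.~Mostajeran. Optimization over covariance matrices with a parameterized metric. arXiv:2609.17089.

\bibitem{GHL} S.~Gallot, D.~Hulin, and J.~Lafontaine. \emph{Riemannian Geometry}. Third edition, Springer, 2004.

\end{thebibliography}

\end{document}
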